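# Optimal Categorization with Many Background Attributes: Rational Inattention and the Treatment of Minorities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize optimal categorizations in the model of Fryer and Jackson when categories are numerous but far fewer than types. An object has a fixed block of focal attributes and many background attributes, which are independent fair coin flips. We require that background attributes at the margin of attention take a nonvanishing share of memory. This holds with equal weights and a subexponential number of categories. It also holds with evenly spread weights when the number of categories is any power, between zero and one, of the number of types. We obtain two results. First, in the limit every optimal categorization treats the focal attributes as a rationally inattentive agent would. Objects are assigned to categories by a logit rule, and the implicit cost of information is Shannon's, at an explicit price. Second, if skill is independent of race and the attention problem for skill has a unique solution, a minority's skill is assessed exactly as well as the majority's. The minority still suffers a larger total prediction error, which we compute, but it falls on other attributes.

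## 1 Introduction

A decision maker with limited memory has to treat different things alike. Fryer and Jackson (2008) model this by giving her $n$ categories and asking her to minimize the variation within them. They argue that rare experiences will be sorted coarsely, so that an employer without animus will overlook the skills of minority workers.

Their general result on minorities needs about seven eighths as many categories as there are types of objects.[^1] With thirty binary attributes, that is nearly a billion categories. They leave open the description of an optimal categorization, noting that the problem is NP-hard, and the published version warns that its comparative statics can be erratic. So it has not been known what the model predicts when objects are complex and categories are scarce.

This paper gives an answer. We single out a fixed block of *focal* attributes, such as race and skill, with an arbitrary joint distribution. The other attributes form a *background* of independent fair coin flips. We let the numbers of background attributes and of categories grow, in such a way that attributes barely worth noticing use a nonvanishing share of memory. We then ask what the categories do with the focal attributes.

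The contribution has two parts. The first is a limit theorem. Every optimal categorization approaches a solution of the rational inattention problem of Sims (2003) for the focal attributes. The model contains no entropy and no noise, and the focal problem is faced only once. Even so, the opportunity cost of focal information converges to a constant times mutual information, and assignment to categories converges to a logit rule.

The second part concerns minorities. Suppose skill is independent of race and its attention problem has a unique solution. Then the bias in assessing skill disappears. The minority's total prediction error still exceeds the majority's, by

$$\min\Big\{2w(1-2q),\ \lambda\ln\frac{1-q}{q}\Big\}.$$

Here $q$ is the minority's share, $w$ is the weight on race, and $\lambda$ is the price of attention. This excess falls entirely on race itself and on the background.

There are several related literatures. Mohlin (2014) studies the optimal number and size of categories for prediction, and Whitmeyer (2026) characterizes the geometry of undominated ones. Matějka and McKay (2015) derive the logit rule from an assumed Shannon cost. That cost is usually defended by coding many independent copies of a problem together (Shannon, 1959; Le Treust and Tomala, 2019), or by sequential sampling (Hébert and Woodford, 2023).

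Information theory shows that good codes resemble the Shannon solution *on average across coordinates* (Weissman and Ordentlich, 2005). This does not restrict any one coordinate. Expansions of the optimal distortion such as that of Zhang, Yang and Wei (1997) do not either, since their remainder can exceed a single attribute's whole contribution. It is also familiar that independent random codewords generate logit probabilities (see Li and El Gamal, 2018). The step we add is that *every optimal* categorization must generate them, for attributes that occur only once.

Two examples show what the results say.

[^1]: See their Corollary 1. Numbered references are to their draft of November 2004.

## 2 Two Examples

**Example 1** *The Labor Market with Richer Workers*

In Fryer and Jackson's leading example, ten percent of workers belong to a minority, half of each group is skilled, and the employer has three categories. She sorts majority workers perfectly by skill and puts all minority workers together.

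Now give each worker $m$ further attributes, each half as important as race or skill. Let $n$ grow with $m$, but subexponentially. The employer's finest distinctions remain out of reach, since she has a vanishing number of categories per type. Theorem 3 gives the following limits for every optimal categorization.

| | Majority | Minority |
|---|---|---|
| Chance of a category whose prototype has the right skill | 97.9% | 97.9% |
| Share of categories in which the group predominates | 91.8% | 8.2% |
| Excess loss on skill | | 0 |
| Excess loss on race | | 0.74 |
| Excess loss on the background | | 1.46 |

The minority gets fewer categories than its numbers warrant, and it is predicted worse overall. But its skills are recognized equally well. The employer economizes on minority workers by recording slightly less about each of their many minor attributes.

**Example 2** *A Hiring Decision*

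Suppose each category carries a decision, to hire or to reject. A worker is able with probability one half, and the right decision is worth $v$. The employer also cares about predicting the background. Her rule is deterministic, but an observer who sees only ability and the decision finds that she is right with limiting probability

$$\frac{1}{1+e^{-v/\lambda}}.$$

This is the choice probability of a rationally inattentive employer. The errors occur because a worker's minor attributes sometimes fit a category that carries the wrong decision.

## 3 The Model

**Objects and Attributes**

An object is a pair $(x,z)$. The focal part $x$ lies in a finite set and has probability $p(x)>0$. The background $z$ is uniform on $\{-1,1\}^m$ and independent of $x$. Background attribute $j$ has weight $w_j>0$.

**Categories and Prototypes**

A *categorization* is a map $f$ from objects to $\{1,\dots,n\}$, together with a prototype $(a_i,c_i)\in A\times[-1,1]^m$ for each category $i$. Here $A$ is a compact metric space of predictions or actions. The payoff from an object is

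$$U=u(x,a_f)-\frac12\sum_{j=1}^m w_j(z_j-c_{fj})^2, \tag{1}$$

where $u$ is continuous. We call the subtracted term the *background loss*. A categorization is *optimal* if it maximizes $\mathbb EU$.

Fryer and Jackson's objective is the case in which $x$ is a vector of binary attributes and $u$ is a quadratic loss of the same form. The best prototype is then the category mean. An attribute held by a fraction $s$ of a category contributes $2s(1-s)$ per object and per unit of weight, which is their city-block variation (their Lemma 3). Integer weights correspond to their device of coding an attribute several times.

**The Price of Attention**

Logarithms are natural. For $|b|\le1$ let

$$h(b)=\tfrac12\big[(1+b)\ln(1+b)+(1-b)\ln(1-b)\big].$$

This is the information needed to move the expectation of a fair $\pm1$ attribute to $b$. Let $\rho(r)$ be the largest solution of $b=\tanh(rb)$. It is continuous, equals zero for $r\le1$, and then increases strictly to one.

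For $1<n<2^m$, define $\lambda_m$ as the unique solution of

$$\sum_{j=1}^m h(\rho_j)=\ln n,\qquad \rho_j=\rho(w_j/\lambda_m). \tag{2}$$

This is the price at which attention to the background exhausts the capacity $\ln n$. Attributes with $w_j\le\lambda_m$ receive none.

We let $m\to\infty$, holding $p$, $A$ and $u$ fixed. The number $n$ and the weights may depend on $m$.

**Assumption 1** *(a) The weights are uniformly bounded, $n\to\infty$, $n<2^m$, and $\lambda_m\to\lambda\in(0,\infty)$. (b) For every $\delta>0$,*

$$\liminf_{m\to\infty}\ \frac1{\ln n}\sum_{j:\,w_j\le(1+\delta)\lambda_m}h(\rho_j)>0.$$

Part (b) says that attributes near the margin of attention use a nonvanishing share of capacity. There are two leading cases.

- *Equal weights.* Let $w_j=1$, $n\to\infty$ and $\ln n=o(m)$. Then (2) gives $\lambda=1$, and every background attribute is marginal.
- *Graded weights.* Let $w_j=j/m$ and $(\log_2n)/m\to\kappa\in(0,1)$. Then $\lambda$ solves $\int_0^1h(\rho(s/\lambda))\,ds=\kappa\ln2$, and it falls from one to zero as $\kappa$ rises. Part (b) holds because the integrand is positive just above $s=\lambda$.

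**Rational Inattention**

The benchmark agent faces only the focal problem. She chooses a distribution of $a$ for each $x$, and solves

$$V=\max\ \mathbb E\,u(x,a)-\lambda I(x;a), \tag{3}$$

where $I$ is mutual information. For a distribution $Q$ on $A$, write $\zeta_Q(x)=\int e^{u(x,a)/\lambda}\,Q(da)$. It is well known (Blahut, 1972; Matějka and McKay, 2015) that

$$V=\max_Q\ \lambda\sum_xp(x)\ln\zeta_Q(x). \tag{4}$$

The solutions of (3) are the rules $e^{u(x,a)/\lambda}Q(da)/\zeta_Q(x)$ with $Q$ a maximizer of (4), and $Q$ is then the marginal distribution of $a$. The Appendix recalls the argument. By strict concavity of the logarithm, all maximizers give the same function $\zeta^*$.

## 4 A Limit Theorem for Optimal Categorization

Let $\gamma$ be Euler's constant, and put

$$\sigma^2=\sum_j\Big(\frac{w_j\rho_j}{\lambda_m}\Big)^2(1-\rho_j^2),\qquad B_m=-\frac12\sum_jw_j(1-\rho_j^2)-\lambda_m\big[\ln(\sigma\sqrt{2\pi})-\gamma\big].$$

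These depend only on the background and on $n$. Call a sequence of categorizations *asymptotically optimal* if its expected payoff is within $o(1)$ of the maximum. This is an absolute error in (1), not an error per attribute. Any sequence of optimal categorizations qualifies.

**Theorem 1** *Under Assumption 1, the maximal expected payoff is $B_m+V+o(1)$. Every asymptotically optimal sequence has the following properties.*

*(i) Assignment is logit: for every $x$,*

$$\sum_{i=1}^n\left|\,\mathbb P(f=i\mid x)-\frac{e^{u(x,a_i)/\lambda}}{\sum_{k=1}^ne^{u(x,a_k)/\lambda}}\right|\to0.$$

*(ii) Every weak limit point of the distribution of $(x,a_f)$ solves the rational inattention problem (3).*

*(iii) Categories are of nearly equal size: $\sum_i|\mathbb P(f=i)-1/n|\to0$.*

*(iv) For every $x$, $\ \mathbb E[U\mid x]=B_m+\lambda\ln\zeta^*(x)+o(1)$.*

*Conversely, every solution of (3) is the limit of some asymptotically optimal sequence.*

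**Proof.** See the Appendix. ∎

An object goes to the prototype with the best total fit, which is the sum of a focal fit and a background fit. If the background prototypes were drawn at random, the best background fits would follow an extreme value law. The logit formula would then follow as in McFadden (1974).

The difficulty is that an optimal categorization is designed, and a clever design might beat a random one. Any fixed advantage could outweigh the focal problem. We show that no design gains more than $o(1)$, whatever focal payoffs are attached to the categories. Perturbing those payoffs then reveals the assignment probabilities.

With quadratic $u$, part (i) is the similarity-choice rule used in psychology to fit classification data (see Nosofsky, 1986), with Gaussian similarity to the prototypes. Here it is a consequence of optimization.

The Shannon cost can also be seen without reference to any focal payoff. By Theorem 1 with $u=0$, the least expected background loss is $-B_m+o(1)$. Suppose we insist that the categories also convey specified information about $x$.

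**Theorem 2** *Let Assumption 1 hold, and let $P(s\mid x)>0$ be an experiment with finitely many signals. Consider sequences of categorizations, with a signal $s_i$ attached to each category, such that the distribution of $(x,s_f)$ converges to $p(x)P(s\mid x)$. Their expected background loss is at least*

$$-B_m+\lambda I(x;s)-o(1),$$

*and some such sequence attains this bound.*

**Proof.** See the Appendix. ∎

So mutual information measures what the decision maker must forget about everything else in order to remember something about $x$.

## 5 Implications for Minority Groups

Let $x=(g,e)$. Race is $g\in\{-1,1\}$, and the minority $g=-1$ has share $q\in(0,\frac12)$. The other focal attributes $e$, which we call skill, are independent of $g$. Let $A=[-1,1]\times A_1$, write $a=(a^0,a^1)$, and let

$$u=-\frac w2(g-a^0)^2+u_1(e,a^1),\qquad w>0.$$

Put $\mu=1-2q$, $\bar\rho=\rho(w/\lambda)$, and $\chi(b)=(1-b^2)\operatorname{artanh}(b)/b$. The function $\chi$ is strictly decreasing on $(0,1)$.

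**Theorem 3** *Let Assumption 1 hold. Suppose that problem (3) for skill alone has a unique solution, as it does for one binary attribute with quadratic loss. Every asymptotically optimal sequence has the following properties.*

*(i) In each group, the distribution of $(e,a^1_f)$ converges to that solution.*

*(ii) If $q\le(1-\bar\rho)/2$, race is ignored: $a^0_f\to\mu$ in probability. Otherwise the distribution of $a_f^0$ concentrates on $\pm\bar\rho$, and the fraction of categories near $-\bar\rho$ tends to $(\bar\rho-\mu)/(2\bar\rho)<q$.*

*(iii) At every skill level $e$,*

$$\mathbb E[U\mid g=1,e]-\mathbb E[U\mid g=-1,e]\ \to\ \min\Big\{2w(1-2q),\ \lambda\ln\frac{1-q}q\Big\}.$$

*(iv) The minority's excess expected background loss tends to zero when race is ignored. Otherwise it tends to*

$$\frac{2\lambda\mu}{1-\mu^2}\big[\chi(\mu)-\chi(\bar\rho)\big]>0.$$

**Proof.** See the Appendix. ∎

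Example 1 is the case $\lambda=1$, $w=2$, $q=0.1$, where $\bar\rho\approx0.9575$.

Part (i) removes the mechanism of Fryer and Jackson's labor market example. Skill earns the same recognition in both groups, however small the minority is. A shortage of categories alone therefore gives minority workers no weaker reason to invest.

Parts (iii) and (iv) preserve their broader claim that minorities are predicted less accurately. Recognizing a rare group uses more capacity than recognizing a common one, and less is left for the background. This fits the cross-race deficit in face recognition that they discuss, and especially Levin's (2000) account of it, in which coding race displaces individuating detail.[^2]

[^2]: The logarithm in (iii) has a counterpart in high-resolution quantization, where local error is a power of local density (Zador, 1982). Up to a constant, $-\ln\zeta^*$ is the tilted information of Kostina and Verdú (2012).

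**When Are Groups Segregated?**

A categorization *segregates* if no category contains members of both groups. Part (ii) rules this out in the limit. With equal weights we can also treat exponentially many categories, where Assumption 1 fails.

**Proposition 1** *Let race be the only focal attribute, and let all background weights equal one. There is a constant $C$, depending only on $w$ and $q$, such that no optimal categorization segregates when*

$$C\le n\le 2^m/m^C.$$

**Proof.** See the Appendix. ∎

In this population, Fryer and Jackson's Corollary 1 gives segregation once $n$ reaches about seven eighths of the $2^{m+1}$ types. Proposition 1 shows that, apart from boundedly many categories, coming within a polynomial factor of the number of types is necessary.

## 6 Further Remarks

**Other Sources of Discrimination**

Theorem 3 assumes that skill is independent of race. Theorem 1 does not. When the two are correlated, it says that the employer discriminates as a rationally inattentive one would. It thus connects categorization with work on inattentive statistical discrimination, such as Echenique and Li (2023).

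**What Is Not Covered**

The results are limits, and we give no rate of convergence. The background attributes must be fair and independent, so unbalanced or correlated attributes have to be placed in the fixed focal block. Theorems 1–3 do not cover equal weights with exponentially many categories. In that case no attribute is marginal, and we do not know whether the logit rule holds.

## References

[1] Blahut, R. 1972. "Computation of Channel Capacity and Rate-Distortion Functions." *IEEE Transactions on Information Theory*, 18, 460–473.

[2] Echenique, F., and Li, A. 2023. "Rationally Inattentive Statistical Discrimination: Arrow Meets Phelps." arXiv:2212.08219.

[3] Fryer, R., and Jackson, M.O. 2008. "A Categorical Model of Cognition and Biased Decision Making." *B.E. Journal of Theoretical Economics*, 8(1), Article 6.

[4] Golay, M. 1949. "Notes on Digital Coding." *Proceedings of the IRE*, 37, 657.

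[5] Hébert, B., and Woodford, M. 2023. "Rational Inattention When Decisions Take Time." *Journal of Economic Theory*, 208.

[6] Hoehner, S., and Kur, G. 2026. "On the Optimality of Random Partial Sphere Coverings in High Dimensions." arXiv:2501.10607.

[7] Kostina, V., and Verdú, S. 2012. "Fixed-Length Lossy Compression in the Finite Blocklength Regime." *IEEE Transactions on Information Theory*, 58, 3309–3338.

[8] Le Treust, M., and Tomala, T. 2019. "Persuasion with Limited Communication Capacity." *Journal of Economic Theory*, 184.

[9] Levin, D. 2000. "Race as a Visual Feature." *Journal of Experimental Psychology: General*, 129, 559–574.

[10] Li, C.T., and El Gamal, A. 2018. "Strong Functional Representation Lemma and Applications to Coding Theorems." *IEEE Transactions on Information Theory*, 64, 6967–6978.

[11] Matějka, F., and McKay, A. 2015. "Rational Inattention to Discrete Choices: A New Foundation for the Multinomial Logit Model." *American Economic Review*, 105, 272–298.

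[12] McFadden, D. 1974. "Conditional Logit Analysis of Qualitative Choice Behavior." In P. Zarembka (Ed.), *Frontiers in Econometrics*. Academic Press.

[13] Mohlin, E. 2014. "Optimal Categorization." *Journal of Economic Theory*, 152, 356–381.

[14] Mulgund, A. 2026. "Stochastic Domination of Gaussian Maxima: A Resolution of the Weak Simplex Conjecture." arXiv:2607.14087.

[15] Nakamura, S., and Tsuji, H. 2025. "The Gaussian Correlation Inequality for Centered Convex Sets and the Case of Equality." arXiv:2504.04337.

[16] Nosofsky, R. 1986. "Attention, Similarity, and the Identification–Categorization Relationship." *Journal of Experimental Psychology: General*, 115, 39–57.

[17] Prékopa, A. 1973. "On Logarithmic Concave Measures and Functions." *Acta Scientiarum Mathematicarum*, 34, 335–343.

[18] Shannon, C. 1959. "Coding Theorems for a Discrete Source with a Fidelity Criterion." *IRE National Convention Record*, Part 4, 142–163.

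[19] Šidák, Z. 1967. "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions." *Journal of the American Statistical Association*, 62, 626–633.

[20] Sims, C. 2003. "Implications of Rational Inattention." *Journal of Monetary Economics*, 50, 665–690.

[21] Stone, C. 1965. "A Local Limit Theorem for Nonlattice Multi-Dimensional Distribution Functions." *Annals of Mathematical Statistics*, 36, 546–551.

[22] Weissman, T., and Ordentlich, E. 2005. "The Empirical Distribution of Rate-Constrained Source Codes." *IEEE Transactions on Information Theory*, 51, 3718–3733.

[23] Whitmeyer, M. 2026. "Bins." arXiv:2609.27888.

[24] Zador, P. 1982. "Asymptotic Quantization Error of Continuous Signals and the Quantization Dimension." *IEEE Transactions on Information Theory*, 28, 139–149.

[25] Zhang, Z., Yang, E.-H., and Wei, V. 1997. "The Redundancy of Source Coding with a Fidelity Criterion. Part One: Known Statistics." *IEEE Transactions on Information Theory*, 43, 71–91.

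## 7 Appendix: Proofs

Five lemmas precede the proofs of the theorems. Assumption 1 is in force until the proof of Proposition 1, and $m$ is taken large. The letter $C$ denotes positive constants that do not depend on $m$ or on the prototypes.

Write $\ell=\ln n$ and $r_j=w_j/\lambda_m$, and fix $\bar r\ge2$ bounding all the $r_j$. For $c\in[-1,1]^m$, define the *score*

$$S_c=\sum_jr_j\big(c_jz_j-c_j^2/2\big).$$

The background loss from prototype $c$ is $\frac12\sum_jw_j-\lambda_mS_c$. Put $\theta_j=r_j|c_j|$, $\theta_j^*=r_j\rho_j$, and $c^*=(\rho_1,\dots,\rho_m)$. Note that $\rho_j=\tanh\theta_j^*$.

On $[0,\bar r]\times[0,1]$ let

$$\psi(r,b)=\ln\cosh(rb)-rb^2/2,\qquad d(r,b)=\psi(r,\rho(r))-\psi(r,b).$$

Since $\partial_b\psi=r(\tanh(rb)-b)$, we have $d\ge0$, with equality only if $r=0$ or $b=\rho(r)$. Define

$$\Psi=\sum_j\psi(r_j,\rho_j),\qquad \Delta(c)=\sum_jd(r_j,|c_j|),\qquad D(c)=\sum_jh(\tanh\theta_j).$$

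Let $\mathbb P_c$ be the distribution of $z$ with density proportional to $e^{S_c}$. The coordinates remain independent under it. Using $h(\tanh\theta)=\theta\tanh\theta-\ln\cosh\theta$, we get

$$\ln\mathbb Ee^{S_c}=\Psi-\Delta(c),\qquad \mathbb E_cS_c=\Psi-\Delta(c)+D(c),\qquad \operatorname{Var}_cS_c=\sum_j\theta_j^2\operatorname{sech}^2\theta_j.$$

At $c^*$ we have $\Delta=0$, $D=\ell$, variance $\sigma^2$, and mean $\Psi+\ell=\frac12\sum_jr_j\rho_j^2$.

The three quantities $D(c)$, $\sum_j\theta_j^2$ and $\operatorname{Var}_cS_c$ are within constant factors of each other. In particular $\sigma^2$ has order $\ell$. Also $\Psi+\ell=O(\ell)$, because $\rho_j>0$ only when $r_j>1$.

Set $y_0=\Psi+\ell-\ln(\sigma\sqrt{2\pi})$, so that $B_m=-\frac12\sum_jw_j+\lambda_m(y_0+\gamma)$. With $G(s)=e^{-s}\mathbf 1\{s>0\}$, a change of measure gives

$$ne^y\,\mathbb P(S_c>y_0+y)=\sigma\sqrt{2\pi}\,e^{-\Delta(c)}\,\mathbb E_cG(S_c-y_0-y). \tag{5}$$

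We use the following consequence of the Berry–Esseen theorem. A sum of independent terms, each with range at most $2\bar r$ and with total variance $v$, falls in any unit interval with probability at most $C/\sqrt v$. Hence the expectation of any translate of $G$ is also at most $C/\sqrt v$.

Call $c$ *regular* if $\Delta(c)\le\ell^{2/3}$ and $|D(c)-\ell|\le\ell^{3/4}$.

**Lemma 1** *For every continuous $F$ on $[0,\bar r]^2$, uniformly over regular $c$,*

$$\sum_j\theta_j^2F(r_j,\theta_j)=\sum_j\theta_j^{*2}F(r_j,\theta_j^*)+o(\ell).$$

**Proof of Lemma 1:** The function $h(\tanh\theta)/\theta^2$ is continuous, with value $\frac12$ at zero, and for it the claim follows from regularity. Subtracting a multiple of it, we may assume $F(1,0)=0$.

It suffices to show that for every $\varepsilon>0$ there is $K$ such that

$$\big|\theta^2F(r,\theta)-\theta^{*2}F(r,\theta^*)\big|\le\varepsilon(\theta^2+\theta^{*2})+K\,d(r,b) \tag{6}$$

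for all $(r,b)$, where $\theta=rb$ and $\theta^*=r\rho(r)$. Summing (6) over $j$ then bounds the difference by $C\varepsilon\ell+K\ell^{2/3}$.

Suppose (6) fails along a sequence with $K\to\infty$ and $(r,b)\to(r_0,b_0)$. The left side is bounded, so $d(r_0,b_0)=0$. Hence $\theta$ and $\theta^*$ both tend to $r_0\rho(r_0)$. There are three cases.

- If $r_0>1$, this limit is positive, while the left side of (6) tends to zero.
- If $r_0=1$, both values of $F$ tend to zero, so the left side is $o(\theta^2+\theta^{*2})$.
- If $r_0<1$, then eventually $\theta^*=0$ and $d(r,b)\ge rb^2/2-\theta^2/2\ge(1-r)\theta^2/2$.

In each case (6) eventually holds, a contradiction. ∎

Lemma 1 shows that $\operatorname{Var}_cS_c=(1+o(1))\sigma^2$ for regular $c$. It also shows that regular prototypes have many small coordinates. Fix $\delta\in(0,1]$ and choose $r_\delta>1$ with $r_\delta\rho(r_\delta)\le\delta/2$. Let $\eta:[0,\bar r]\to[0,1]$ be continuous, equal to one up to $(1+r_\delta)/2$, and zero from $r_\delta$ on. By Assumption 1(b),

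$$s_m=\sum_j\eta(r_j)\theta_j^{*2}$$

is at least a positive multiple of $\ell$, where the multiple depends on $\delta$. Apply Lemma 1 to $\eta(r)$, and to $\eta(r)$ times a continuous function of $\theta$ that rises from zero at $\delta/2$ to one at $\delta$. Uniformly over regular $c$, this gives

$$\sum_j\eta(r_j)\theta_j^2=s_m+o(\ell),\qquad\sum_{j:\,\theta_j>\delta}\eta(r_j)\theta_j^2=o(\ell). \tag{7}$$

**Lemma 2** *Let $T_c(y)=ne^y\,\mathbb P(S_c>y_0+y)$.*

*(a) $T_c(y)\le C$ for all $c$ and all $y\ge0$.*

*(b) $T_c(y)\to0$, uniformly over irregular $c$ and over $y$ in a bounded set.*

*(c) $T_c(y)\le1+o(1)$, uniformly over regular $c$ and all $y$. Moreover $T_{c^*}(y)\to1$ uniformly for $|y|\le\ell^{1/4}$.*

**Proof of Lemma 2:** We estimate the right side of (5).

(a) If $D(c)\ge\ell/2$, the Berry–Esseen bound applies with $v\ge\ell/C$. Otherwise $\mathbb E_cS_c\le y_0-\ell/3$ and $\sum_j\theta_j^2\le C\ell$. Hoeffding's inequality then bounds the expectation in (5) by $\mathbb P_c(S_c>y_0)\le e^{-\ell/C}$.

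(b) This is immediate if $\Delta(c)>\ell^{2/3}$. Otherwise $\Lambda=|D(c)-\ell|$ exceeds $\ell^{3/4}$, and $|\mathbb E_cS_c-y_0-y|\ge\Lambda/2$. By Hoeffding's inequality, the expectation in (5) is at most

$$e^{-\Lambda/4}+2\exp\Big(-\frac{\Lambda^2}{C(\ell+\Lambda)}\Big)=o(1/\sigma).$$

(c) It suffices to show, uniformly over regular $c$ and real $t$, that

$$\sigma\sqrt{2\pi}\,\mathbb E_cG(S_c-t)=\exp\Big(-\frac{(t-\mathbb E_cS_c)^2}{2\sigma^2}\Big)+o(1). \tag{8}$$

We follow the usual Fourier route to a local limit theorem, as in Stone (1965). Take any sequence $(c,t)$ along which the exponential in (8) converges, say to $\alpha$. Let $\nu_m$ be $\sigma\sqrt{2\pi}$ times the distribution of $S_c-t$ under $\mathbb P_c$. We have

$$\big|\mathbb E_ce^{i\tau S_c}\big|^2=\prod_j\big(1-\operatorname{sech}^2\theta_j\,\sin^2(\tau\theta_j)\big).$$

Fix $\tau_0\ge1$ and use (7) with $\delta=1/\tau_0$. For $|\tau|\le\tau_0$ the product is at most $\exp(-\tau^2\sigma^2/C)$, with $C$ depending on $\tau_0$. By Lindeberg's theorem, $(S_c-\mathbb E_cS_c)/\sigma$ is asymptotically standard normal.

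Fourier inversion and dominated convergence now give $\int F\,d\nu_m\to\alpha\int F\,ds$ for every continuous integrable $F$ whose Fourier transform has compact support. Apply this to $F_0(s)e^{i\tau s}$, where

$$F_0(s)=\frac{\sin^2s+\sin^2(\sqrt2\,s)}{s^2}>0.$$

By Lévy's continuity theorem, $F_0\,d\nu_m$ converges weakly to $\alpha F_0\,ds$. Thus $\nu_m$ converges vaguely to $\alpha$ times Lebesgue measure. The masses that $\nu_m$ gives to unit intervals are uniformly bounded, by the Berry–Esseen bound. So $\int G\,d\nu_m\to\alpha$, which proves (8). ∎

The next lemma says that rare Gaussian events cannot avoid each other much better than independent events do. The two-sided inequality is due to Šidák (1967), and Hoehner and Kur (2026) use it to show that random antipodal sphere coverings are asymptotically optimal in a range of sizes. Nakamura and Tsuji (2025) prove a correlation inequality for centered convex sets. Mulgund (2026) proves an exact one-sided comparison at a common threshold, using the truncated exponential tilts that also appear below. We need unequal thresholds, and give a direct proof.

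**Lemma 3** *For every $\varepsilon>0$ there is $b_0$ with the following property. If $N_1,\dots,N_k$ are jointly Gaussian with standard normal marginals, and every $b_i\ge b_0$, then*

$$\mathbb P(N_i\le b_i\text{ for all }i)\ge\exp\Big(-(1+\varepsilon)\sum_i\mathbb P(N_i>b_i)\Big).$$

**Proof of Lemma 3:** By continuity we may assume that the covariance matrix $\Sigma$ is nonsingular. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$\Pi(b)=\mathbb P(N\le b),\qquad\omega_i=\partial_i\ln\Pi(b),\qquad\mu_i=\mathbb E[N_i\mid N\le b].$$

Shifting $N$ by $s$ times the $i$th column of $\Sigma$ multiplies its density by $e^{sN_i-s^2/2}$. Differentiating at $s=0$ gives $\mu=-\Sigma\omega$. Therefore $\sum_i\omega_i\mu_i\le0$. We claim that, for $b_0$ large,

$$\omega_i\le(1+\varepsilon)\varphi(b_i)+b_i\omega_i\mu_i. \tag{9}$$

Given $N\le b$, the variable $N_i$ has a density on $(-\infty,b_i]$ with mean $\mu_i$ and with value $\omega_i$ at $b_i$. This density is $\varphi$ times a log-concave function, because marginals of log-concave functions are log-concave (Prékopa, 1973).

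Drop the subscript and let $R=\varphi/\Phi$. The function $s+R(s)$ increases from zero to infinity and is at most $\max(s,0)+1$. Choose $s$ with $s+R(s)=b-\mu$. The unit-variance normal density centered at $b-s$, conditioned on $(-\infty,b]$, has mean $\mu$ and has value $R(s)$ at $b$.

The logarithm of the ratio of the first density to the second is concave. If $\omega>R(s)$, the first would therefore exceed the second exactly on an interval ending at $b$. That is impossible for two densities with the same mean. So $\omega\le R(s)$.

Inequality (9) is trivial if $b\mu\ge1$. Otherwise $s\ge b-2$, provided $b\ge3$. Since $\varphi(s)\le\varphi(b)e^{b(b-s)}$ and $R$ is decreasing,

$$\omega\le\varphi(b)\,e^{b\mu}\,\frac{e^{bR(b-2)}}{\Phi(b-2)}\le(1+\varepsilon)\varphi(b)e^{b\mu}$$

for large $b$. Then (9) follows from $e^{-b\mu}\ge1-b\mu$.

Divide (9) by $b_i$ and sum, to get $\sum_i\omega_i/b_i\le(1+\varepsilon)\sum_i\varphi(b_i)/b_i$. Along the path $b_i(\tau)=\sqrt{b_i^2+2\tau}$, this says

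$$\frac{d}{d\tau}\ln\Pi(b(\tau))\le(1+\varepsilon)\frac d{d\tau}\sum_i\Phi(b_i(\tau)).$$

Integrating over $\tau\in[0,\infty)$ completes the proof. ∎

We now transfer this bound to the scores. They are far from Gaussian at the scale that matters, and there may be exponentially many of them. The idea is to reveal all but a small random set of marginal attributes. After that, only boundedly many prototypes are still in contention.

**Lemma 4** *Fix $K$ and $y$. Uniformly over prototypes $c_1,\dots,c_n$ and numbers $v_i\in[-K,K]$,*

$$\mathbb P\Big(\max_i(S_{c_i}+v_i)\le y_0+y\Big)\ge\exp\Big(-\frac{e^{-y}}n\sum_ie^{v_i}\Big)-o(1).$$

**Proof of Lemma 4:** Let $H_i=\{S_{c_i}+v_i>y_0+y\}$. By Lemma 2(b), the events with irregular $c_i$ have total probability $o(1)$, and we discard them. For the others, Lemma 2(c) gives

$$\mathbb P(H_i)\le(1+o(1))\,e^{v_i-y}/n. \tag{10}$$

Fix $\varepsilon>0$, large integers $t$ and $L$, and $\delta\in(0,1]$. In this proof $C$ may depend on $K$ and $y$, but not on these four parameters. Terms $o(1)$ vanish as $m\to\infty$ with the parameters fixed.

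*Step 1: a random set of attributes.* Independently of $z$, form a set $J$ by including each $j$ independently with probability $t\eta(r_j)/s_m$. Write $\theta_{ij}=r_j|c_{ij}|$. Call $i$ *good* if

$$\max_{j\in J}\theta_{ij}\le\delta\qquad\text{and}\qquad t/2\le\sum_{j\in J}\theta_{ij}^2\le2t.$$

By (7), the first condition fails with probability $o(1)$. The sum restricted to $\theta_{ij}\le\delta$ has mean $t+o(1)$ and variance at most $\delta^2t+o(1)$. By Chebyshev's inequality, $i$ fails to be good with probability at most $\delta+o(1)$. Since $J$ is independent of $z$, (10) gives

$$\sum_i\mathbb P(H_i,\ i\text{ not good})\le C\delta+o(1). \tag{11}$$

*Step 2: the prototypes in contention.* Put

$$X_i=\sum_{j\in J}r_jc_{ij}z_j,\qquad W_i=S_{c_i}-X_i,\qquad b_i=y_0+y-v_i-W_i.$$

Then $H_i=\{X_i>b_i\}$. The threshold $b_i$ is determined by $\mathcal F$, the information consisting of $J$ and the coordinates of $z$ outside $J$.

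Condition on a set $J$ for which $i$ is good. Since $\ln\cosh\theta\ge\theta^2/3$ on $[0,1]$, we have $\mathbb Ee^{W_i}\le e^{\Psi-t/6}$. Under the measure tilted by $e^{W_i}$, the variance of $W_i$ is at least $(1+o(1))\sigma^2-2t\ge\sigma^2/2$. The change of measure used in (5) and the Berry–Esseen bound give

$$\mathbb P(b_i\le b\mid J)\le\frac Cn\,e^{b-t/6}\qquad\text{for every }b. \tag{12}$$

Call $i$ *live* if it is good and $t/12<b_i\le8t$. By (12), some good $i$ has $b_i\le t/12$ with probability at most $Ce^{-t/12}$. For large thresholds, Hoeffding's inequality gives $\mathbb P(X_i>b\mid\mathcal F)\le e^{-b^2/4t}$ for good $i$. Summing over integers $b$,

$$\sum_i\mathbb P(H_i,\ i\text{ good},\ b_i>8t)\le C\sum_{b\ge8t}e^{b-b^2/4t}\le Ce^{-8t}.$$

Together with (11), this shows that some $H_i$ with $i$ not live occurs with probability at most $C\delta+Ce^{-t/12}+o(1)$.

Also by (12), the expected number of live indices is at most $Ce^{8t}$. So there are more than $L$ of them with probability at most $Ce^{8t}/L$.

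*Step 3: the Gaussian comparison.* Condition on $\mathcal F$, and suppose there are at most $L$ live indices. Each live $X_i$ is a sum of independent centered terms bounded by $\delta$, with variance in $[t/2,2t]$. Its standardized threshold is at least $\sqrt t/(12\sqrt2)$. Take $t$ large enough that this exceeds the $b_0$ of Lemma 3. Then

$$\mathbb P(\text{no live }H_i\mid\mathcal F)\ge\exp\Big(-(1+\varepsilon)\sum_{i\text{ live}}\mathbb P(H_i\mid\mathcal F)\Big)-\beta, \tag{13}$$

where $\beta$ depends only on $(\varepsilon,t,L,\delta)$ and tends to zero as $\delta\to0$.

To verify this, suppose there were a sequence of violations by a fixed amount, with $\delta\to0$. Pass to a subsequence on which the number of variables is constant and the covariances and thresholds converge. By the multivariate Lindeberg theorem, the vectors converge to a Gaussian vector with nondegenerate marginals. All the probabilities in (13) then converge, and the limit contradicts Lemma 3.

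Finally, extend the sum in (13) to all retained indices, take expectations, and apply Jensen's inequality. With Step 2 this gives

$$\mathbb P(\text{no }H_i)\ge\exp\Big(-(1+\varepsilon)\sum_i\mathbb P(H_i)\Big)-\beta-\frac{Ce^{8t}}L-C\delta-Ce^{-t/12}-o(1).$$

Use (10), and take limits in the order $m\to\infty$, $\delta\to0$, $L\to\infty$, $t\to\infty$, $\varepsilon\to0$. ∎

**Lemma 5** *Fix $K$. Uniformly over prototypes $c_i$ and numbers $v_i\in[-K,K]$,*

$$\mathbb E\max_i(S_{c_i}+v_i)\le y_0+\gamma+\ln\Big(\frac1n\sum_ie^{v_i}\Big)+o(1).$$

*Equality holds if $c_{ij}=\pm\rho_j$ with independent fair signs, and the expectation also averages over the signs.*

**Proof of Lemma 5:** Subtract a constant from the $v_i$ so that $\frac1n\sum_ie^{v_i}=1$ and $|v_i|\le2K$. Let $Y=\max_i(S_{c_i}+v_i)-y_0$. Consider any sequence of instances.

By Lemma 4, $\limsup\mathbb P(Y>y)\le1-\exp(-e^{-y})$ for each $y$. By Lemma 2(a), $\mathbb P(Y>y)\le Ce^{-y}$ for $y\ge2K$. For every $M$,

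$$\mathbb EY\le-M+\int_{-M}^\infty\mathbb P(Y>y)\,dy.$$

Apply Fatou's lemma and then let $M\to\infty$. This gives $\limsup\mathbb EY\le\gamma$, the mean of the distribution $\exp(-e^{-y})$.

With random signs, the scores are independent copies of $S_{c^*}$. Lemma 2(c) gives $\mathbb P(Y\le y)\to\exp(-e^{-y})$. It also gives $\mathbb P(Y\le y)\le\exp(-e^{-y}/2)$ for $y_1\le y\le0$, where $y_1=2K-\ell^{1/4}$.

On $\{Y\le y_1\}$ we have $|Y|\le|S_{c_1}+v_1-y_0|$, which has second moment $O(\ell^2)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[|Y|;\,Y\le y_1\big]\le C\ell\exp(-e^{-y_1}/4)\to0.$$

So $Y$ is uniformly integrable, and $\mathbb EY\to\gamma$. ∎

**Proof of Theorem 1:** We first recall why (4) holds. Let $P_x$ be a rule with marginal $\bar P$, and let $Q_x(da)=e^{u(x,a)/\lambda}Q(da)/\zeta_Q(x)$. Write $\mathrm{KL}$ for relative entropy. Whenever each $\mathrm{KL}(P_x\|Q)$ is finite,

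$$\mathbb Eu-\lambda I=\lambda\sum_xp(x)\big[\ln\zeta_Q(x)-\mathrm{KL}(P_x\|Q_x)\big]+\lambda\,\mathrm{KL}(\bar P\|Q).$$

Taking $Q=\bar P$ gives one inequality in (4), and taking $P_x=Q_x$ gives the other. The equality cases give the description of solutions stated after (4).

Now take any categorization. Let $Q_m$ be the empirical distribution of $a_1,\dots,a_n$, and put $v_i=u(x,a_i)/\lambda_m$. Then

$$U=-\tfrac12\sum_jw_j+\lambda_m(S_{c_f}+v_f).$$

Since $z$ is independent of $x$, Lemma 5 gives, for each $x$,

$$\mathbb E[U\mid x]\le B_m+\lambda\ln\zeta_{Q_m}(x)+o(1). \tag{14}$$

By (4), $\mathbb EU\le B_m+V+o(1)$.

For the reverse inequality, let $Q$ be any maximizer of (4), and choose the $a_i$ so that $Q_m\to Q$. Draw the $c_i$ with random signs and assign each object to its best prototype. By Lemma 5, the payoff averaged over signs is $B_m+V+o(1)$. Some choice of signs does at least as well. This proves the formula for the maximal payoff.

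Now consider an asymptotically optimal sequence. Because each $p(x)$ is positive, (14) must hold with equality up to $o(1)$ for every $x$. Moreover, every limit point of $Q_m$ maximizes (4). Hence $\zeta_{Q_m}\to\zeta^*$, which proves (iv).

For (i), fix $x$ and put $\pi_i=e^{v_i}/\sum_ke^{v_k}$. Let $E$ be any set of categories, possibly depending on $m$, and let $t\in(0,1)$. Apply Lemma 5 to the numbers $v_i+t\mathbf 1\{i\in E\}$:

$$\mathbb E[S_{c_f}+v_f\mid x]+t\,\mathbb P(f\in E\mid x)\le y_0+\gamma+\ln\Big(\frac1n\sum_ie^{v_i}\Big)+\ln\big(1+(e^t-1)\pi(E)\big)+o(1).$$

By equality in (14), the first term on the left equals the first three terms on the right, up to $o(1)$. Therefore

$$\mathbb P(f\in E\mid x)\le\frac{e^t-1}t\,\pi(E)+o(1).$$

Take $E=\{i:\mathbb P(f=i\mid x)>\pi_i\}$, and let $m\to\infty$ and then $t\to0$. This shows $\sum_i|\mathbb P(f=i\mid x)-\pi_i|\to0$. Since $\lambda_m\to\lambda$ and $u$ is bounded, (i) follows.

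Along any subsequence with $Q_m\to Q$, part (i) shows that $(x,a_f)$ converges in distribution to $p(x)Q_x(da)$. This proves (ii). Applied to the construction above, it also proves the converse.

Finally, the sum in (iii) equals

$$\int\Big|\sum_x\frac{p(x)e^{u(x,a)/\lambda}}{\zeta_{Q_m}(x)}-1\Big|\,Q_m(da)+o(1).$$

At any limit point $Q$ the integral is zero, because $Q$ is the marginal of the rule $Q_x$. ∎

**Proof of Theorem 2:** Let $A$ be the set of signals and $Q$ their marginal distribution. Put $u(x,s)=\lambda\ln[P(s\mid x)/Q(s)]$.

Every distribution $Q'$ satisfies $\sum_xp(x)\zeta_{Q'}(x)=1$, and $\zeta_Q\equiv1$. By Jensen's inequality, $V=0$ and $Q$ maximizes (4). The associated solution of (3) is the experiment $P$.

Along any sequence described in the theorem, $\mathbb Eu(x,s_f)\to\lambda I(x;s)$. The lower bound now follows from $\mathbb EU\le B_m+o(1)$. The converse part of Theorem 1 supplies a sequence that attains it. ∎

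**Proof of Theorem 3:** Let $V_0$ and $V_1$ be the values of (3) for race alone and for skill alone. By the chain rule,

$$I(g,e;a^0,a^1)\ge I(g;a^0)+I(e;a^1\mid g).$$

Skill has the same distribution in both groups, so the objective in (3) is at most $V_0+V_1$. Solving the two problems independently attains this value.

It follows that in any solution, $(g,a^0)$ solves the race problem, and $(e,a^1)$ solves the skill problem within each group. With Theorem 1(ii), this proves (i). It also follows that a product of maximizers solves (4), so $\zeta^*(g,e)=\zeta_0(g)\zeta_1(e)$.

Next we solve the race problem, for any prior mean $\mu\in[0,1)$. Put $r=w/\lambda$ and $b=\mathbb E[g\mid a^0]$, so that $\mathbb Eb=\mu$. The objective equals

$$-\frac w2+\lambda h(\mu)-\frac w2\,\mathbb E(a^0-b)^2+\lambda\,\mathbb E\Big[\frac{rb^2}2-h(b)\Big].$$

Thus $a^0=b$ at an optimum. The function in brackets is even and has derivative $rb-\operatorname{artanh}b$. It is maximized exactly at $\pm\bar\rho$, and it is strictly concave on $[\bar\rho,1]$. There are two cases.

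- If $\mu<\bar\rho$, the unique optimum puts $b$ on $\pm\bar\rho$, with mass $(\bar\rho-\mu)/(2\bar\rho)$ on $-\bar\rho$. For $\mu>0$ this mass is less than $(1-\mu)/2=q$.
- If $\mu\ge\bar\rho$, the tangent line at $\mu$ lies weakly above the function and touches it at no point to the right of $\mu$. The unique optimum is $b=\mu$.

With Theorem 1(ii) and (iii), this proves (ii). It also proves the uniqueness claim for a binary attribute.

By Theorem 1(iv), the limit in (iii) is $\lambda\ln[\zeta_0(1)/\zeta_0(-1)]$. When $\mu\ge\bar\rho$, the only prediction is $\mu$, and this limit is $2w\mu$. When $\mu<\bar\rho$, Bayes' rule at $a^0=\bar\rho$ gives

$$\frac{1+\bar\rho}{1-\bar\rho}=\frac{1-q}q\,e^{2r\bar\rho}\,\frac{\zeta_0(-1)}{\zeta_0(1)}.$$

The left side equals $e^{2r\bar\rho}$, so the limit is $\lambda\ln\frac{1-q}q=2\lambda\operatorname{artanh}\mu$. Since $\mu<\bar\rho$ exactly when $\operatorname{artanh}\mu<r\mu$, the limit is the smaller of the two expressions in both cases.

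For (iv), the groups have equal limiting skill payoffs by (i). So the background gap is the total gap less the gap in the loss on race. When race is ignored, both of these equal $2w\mu$.

Otherwise, Bayes' rule shows that the chance that $a^0$ has the wrong sign is greater for the minority by

$$\frac{\mu(1-\bar\rho^2)}{\bar\rho(1-\mu^2)}.$$

A wrong sign adds $2w\bar\rho$ to the loss, and $w=\lambda\operatorname{artanh}(\bar\rho)/\bar\rho$. The gap on race is therefore $2\lambda\mu\chi(\bar\rho)/(1-\mu^2)$, while the total gap is $2\lambda\mu\chi(\mu)/(1-\mu^2)$. Their difference is positive because

$$\chi(b)=1-\sum_{k\ge1}\frac{2b^{2k}}{4k^2-1}$$

is strictly decreasing. ∎

**Proof of Proposition 1:** Suppose the claim is false. Then there is a sequence of optimal segregating categorizations with $n\to\infty$, $m\to\infty$ and $(m-\log_2n)/\ln m\to\infty$.

In each of them, every object is assigned to its best prototype, prototypes are category means, and race is predicted exactly. Let $L_g(z)$ be the background loss of the object $(g,z)$. That object could use the prototype of $(-g,z)$ at an additional loss of $2w$. So $|L_1(z)-L_{-1}(z)|\le2w$.

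Reversing the signs of any set of attributes, in the minority's categories only, gives another optimal categorization. Hence $|L_1(z)-L_{-1}(z')|\le2w$ for all $z$ and $z'$. Each $L_g$ therefore varies by at most $4w$.

In a nonempty category of group $g$ with prototype $c$, the mean of $L_g$ is $\frac12\sum_j(1-c_j^2)$. At a vertex $z$ whose signs agree with $c$, we have $L_g(z)\le\frac12\sum_j(1-|c_j|)^2$. Subtracting,

$$\sum_j|c_j|(1-|c_j|)\le4w. \tag{15}$$

For $m\ge3$ and $b\in[0,1]$,

$$b^2\ln2-h(b)\le b(1-b)\ln m+1/m. \tag{16}$$

This is clear for $b\le\frac12$. For $b>\frac12$, put $s=(1-b)/2\le b(1-b)$. The left side is then at most $\ln2-h(b)\le s\ln(e/s)\le s\ln m+1/m$.

By subadditivity of entropy, a category containing a fraction $\pi$ of its group satisfies $\sum_jh(c_j)\le\ln(1/\pi)$. Averaging gives $\mathbb E\sum_jh(c_{fj})\le\ln n$. With (15) and (16),

$$\mathbb E\|c_f\|^2\le\log_2n+O(\ln m). \tag{17}$$

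The total expected loss is $\frac12(m-\mathbb E\|c_f\|^2)$.

We compare this with a categorization that ignores race. Golay's (1949) code partitions $\{-1,1\}^{23}$ into $2^{12}$ Hamming balls of radius three. Each ball has $2048$ points, of which $254$ differ from its center in any given coordinate. Its mean therefore has squared norm $23(385/512)^2>13$.

Let $N=\lfloor\log_2n\rfloor$ and $k=\min\{\lfloor N/12\rfloor,\lfloor(m-N)/11\rfloor\}$. Use Golay's partition on $k$ disjoint blocks of attributes, and record $N-12k$ other attributes exactly. This uses $2^N\le n$ categories, and its expected loss is at most $\frac12(w+m-N-k)$.

Optimality and (17) force $k=O(\ln m)$. Since $(m-N)/\ln m\to\infty$, we conclude that $N=O(\ln m)$. The sequence therefore falls under the equal-weights case of Assumption 1. Theorem 3(ii), with skill taken to be constant, now contradicts $a_f^0\in\{-1,1\}$. ∎
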